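# Gaussian Processes with Signature Covariances Inherit the Regularity of their Static Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a Gaussian process (GP) with signature covariance has continuous samples on paths of bounded length. The state space may be infinite-dimensional and the signature need not be truncated. The signature GP is continuous if and only if the GP of the underlying static kernel is continuous, and with respect to time warping the two have the same modulus of continuity up to dimension-free constants. In the canonical metric, the modulus at scale $\delta$ is bounded by the static modulus at scale $\delta^{2/3}$, and this exponent is optimal. For paths in $\mathbb R^d$ this replaces the bound $\sqrt{d\delta}$ of Toth and Oberhauser by $\sqrt d\,\delta^{2/3}$. For truncated signatures we also find the exact order of the modulus, simultaneously in $d$ and $\delta$.

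## 1. Introduction

A GP prior for sequential data is commonly built in two stages. A *static* kernel $\kappa$ embeds each observation into a Hilbert space, and the signature turns the embedded sequence into a series of tensors (Király & Oberhauser, 2019). The second stage enlarges the index set from points to sequences with arbitrarily many entries. We ask how much sample regularity is lost in this stage. Three lines of work bear on the question.

**Entropy approaches.** The closest result is Theorem 1 of Toth & Oberhauser (2020); see also Tóth (2025) and Lee & Oberhauser (2023). For paths in $\mathbb R^d$ of length at most $L$ and signatures truncated at level $M$, they obtain a continuous GP from lattice path coverings and Dudley's integral. Their asymptotic modulus in the canonical metric is of order $((d+1)L\sqrt M\,\delta)^{1/2}$. It gives no information for $d=\infty$, which is the case of the RBF lift in their experiments, or for $M=\infty$, which is the case in Lemercier et al. (2021).

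**Signature approaches.** Cass et al. (2024) study untruncated kernels with general level weights. Cuchiero et al. (2023) realize signature GPs in weighted function spaces, for finite-dimensional state spaces. Lyons & Xu (2011a,b) show that uniformly close paths of bounded length have close signatures. Estimates of the last kind control the variance of each increment of the GP, but not the supremum over all increments.

**Chaining approaches.** For kernels on $\mathbb R^d$, sample regularity can often be read off the covariance (Da Costa et al., 2023). In general Dudley's condition is sufficient but not necessary, and the exact criterion comes from majorizing measures (Talagrand, 1987, 2005). To apply it one has to construct an efficient chaining of the index set.

**Our contribution.** We turn an optimal chaining of the state space into a chaining of path space. This gives (i) a necessary and sufficient condition for continuity, covering $d=\infty$ and $M=\infty$, (ii) two-sided bounds for the modulus under time warping, and (iii) a bound with optimal exponent in the canonical metric. These form Theorem 1. Theorem 2 returns to the finite-dimensional truncated setting and determines the modulus up to constants that depend on neither $d$ nor $\delta$. Proofs are in the supplementary material.

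## 2. Background and Notation

Let $V$ be a real separable Hilbert space and let $L>0$. We write $|\cdot|$ for the Hilbert norms on $V$ and on its tensor powers. The *isonormal process* on a Hilbert space is the centered GP with $\mathbb E[G(a)G(b)]=\langle a,b\rangle$. An expected supremum means the supremum of the expected maxima over finite subfamilies.

**The static process.** Observations lie in a compact set $K\neq\{0\}$ with $0\in K\subset\{a\in V:|a|\le L\}$. The *static GP* $g=(g_a)_{a\in K}$ is the isonormal process of $V$ restricted to $K$. There are two main examples.

- $K$ is the ball of radius $L$ in $\mathbb R^d$, and $g$ is a random linear function.
- $K=\{0\}\cup\{\kappa(u,\cdot):u\in\mathcal D\}$ for a continuous kernel $\kappa$ on a compact metric space $\mathcal D$. Then $g$ is the usual GP with covariance $\kappa$, with the value $g_0=0$ added.

**Sequences and paths.** The index set $\mathcal X^L$ consists of all finite sequences $x=(x_0,\dots,x_l)$ in $K$ and all continuous paths $x:[0,T]\to K$ that start at $0$ and have length at most $L$. The length of a sequence is $\sum_i|x_i-x_{i-1}|$. A time coordinate, if used, counts as part of the state. The signature is $\Phi(x)=(\Phi_m(x))_{m\ge0}$, where $\Phi_0=1$ and
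$$\Phi_m(x)=\int_{t_1<\dots<t_m}dx_{t_1}\otimes\dots\otimes dx_{t_m}.$$
Sequences are first interpolated linearly.

**Signature covariances.** Let $\Sigma_m$ be a bounded operator on $V^{\otimes m}$ with norm $\sigma_m$, and let $G_m$ be independent isonormal processes on these spaces. The signature GP and its covariance are
$$f_x=\sum_{m\ge0}G_m(\Sigma_m\Phi_m(x)),\qquad k(x,y)=\sum_{m\ge0}\langle\Sigma_m\Phi_m(x),\Sigma_m\Phi_m(y)\rangle .$$
We assume throughout that
$$\Lambda:=\sum_{m\ge1}m^5\sigma_m\frac{L^{m-1}}{m!}\in(0,\infty).$$
The sum is finite for truncated kernels, for $\sigma_m\equiv1$, and whenever $\limsup_m(\sigma_m/m!)^{1/m}<1/L$. The threshold $1/L$ cannot be raised: above it, with $\Sigma_m=\sigma_mI$, a segment $x$ of length $L$ has $k(x,x)=\infty$.

**Distances.** The canonical pseudo-metric is $d_k(x,y)=(\mathbb E|f_x-f_y|^2)^{1/2}$. An *alignment* of $x$ and $y$ is a set $R$ of pairs of times that is totally ordered in the coordinatewise order and projects onto both time domains. We set
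$$\rho(x,y)=\inf_R\sup_{(s,t)\in R}|x_s-y_t|.$$
For sequences this is the discrete Fréchet distance, the maximum-norm version of dynamic time warping.

**Moduli of continuity.** As in Toth & Oberhauser (2020), let
$$\omega(\delta)=\sup_{d_k(x,y)<\delta}|f_x-f_y|.$$
We also use the regularized moduli
$$\Omega_g(\delta)=\mathbb E\sup_{a,b\in K}\frac{|g_a-g_b|}{1\vee(|a-b|/\delta)},\qquad \Omega_f(\delta)=\mathbb E\sup_{x,y\in\mathcal X^L}\frac{|f_x-f_y|}{1\vee(\rho(x,y)/\delta)}.$$
Both are nondecreasing. The ratio $\Omega(\delta)/\delta$ is nonincreasing and tends to the expected Lipschitz constant as $\delta\to0$. Testing on a pair at maximal distance gives
$$\Omega_g(\delta)\ge\sqrt{2/\pi}\,\delta\qquad\text{for }\delta\le\operatorname{diam}K.\tag{1}$$

## 3. From static regularity to signature regularity

**Theorem 1.** *There is a universal constant $C$ for which the following statements hold.*

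1. *For all $\delta>0$,*
$$\Omega_f(\delta)\le C\Lambda\,\Omega_g(\delta).$$
*If $\Sigma_1=\sigma_1I$, then also $\Omega_f(\delta)\ge\sigma_1\Omega_g(\delta)$.*

2. *For all $\delta>0$,*
$$\mathbb E\,\omega(\delta)\le C\psi(\delta),\qquad\text{where }\ \psi(\delta):=\Lambda\,\Omega_g\big(L^{1/3}(\delta/\Lambda)^{2/3}\big).$$

3. *If $g$ has a continuous version on $K$, then $f$ has a version on $\mathcal X^L$ that is bounded and uniformly continuous for both $d_k$ and $\rho$. This version satisfies $\limsup_{\delta\to0}\omega(\delta)/\psi(\delta)\le C$ almost surely.*

4. *Conversely, let $\Sigma_1=\sigma_1I$ with $\sigma_1>0$. If $f$ has a version that is continuous for $d_k$ or for $\rho$, then $g$ has a continuous version.*

**Paths in $\mathbb R^d$.** Here $\Omega_g(\delta)\le\sqrt d\,\delta$, so
$$\mathbb E\,\omega(\delta)\le C(\Lambda L)^{1/3}\sqrt d\;\delta^{2/3}.\tag{2}$$
The same bound holds almost surely for all sufficiently small $\delta$. Compared with Theorem 1 of Toth & Oberhauser (2020), the exponent rises from $1/2$ to $2/3$, the factor $\sqrt d$ is unchanged, and the truncation level no longer appears.

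**Kernel lifts.** Every continuous static kernel whose GP is continuous yields a continuous signature GP. Dudley's integral cannot prove this. On one-step sequences it is already at least as large, up to constants, as the integral for $g$, and the latter can diverge for continuous $g$.

For the RBF kernel on a compact $\mathcal D\subset\mathbb R^d$, the static GP has smooth samples and $|\kappa(u,\cdot)-\kappa(v,\cdot)|\ge c|u-v|$. Hence $\Omega_g(\delta)=O(\delta)$, and the signature GP is almost surely Lipschitz for $\rho$, with or without truncation.

**Bounded length is needed.** Part 3 fails if length is replaced by $p$-variation, for every $p\in(1,2)$, already when $\Sigma_1=I$, $\Sigma_2=I$ and all other levels vanish. Take orthonormal vectors $e_i,e_i'$ and put
$$a_i=(\log i)^{-\beta},\qquad \tfrac12<\beta<\tfrac1{2(2-p)},\qquad K=\{0\}\cup\{a_ie_i,a_ie_i':i\ge3\}.$$
Then $g$ is continuous because $\beta>1/2$. Let $x^i$ run $\lfloor a_i^{-p}\rfloor$ times around the triangle $0,a_ie_i,a_ie_i',0$. This sequence has $p$-variation at most $6^{1/p}$, its first level vanishes, and
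$$\Phi_2(x^i)=\tfrac12\lfloor a_i^{-p}\rfloor a_i^2\,(e_i\otimes e_i'-e_i'\otimes e_i).$$
So $x^i$ tends to the constant sequence in both $\rho$ and $d_k$. But the $f_{x^i}$ are independent with standard deviations of order $(\log i)^{-\beta(2-p)}$, and are therefore almost surely unbounded.

**Idea of the proof.** An optimal chaining of the state space consists of finite sets $T_n$ for which $\sum_n2^{n/2}\operatorname{dist}(a,T_n)$ is bounded uniformly in $a$. We approximate a path by a polygon with vertices in $T_n$, whose step size near time $s$ is about $\operatorname{dist}(x_s,T_n)$. Up to a boundary term, the signatures of consecutive polygons then differ by $O(\int\operatorname{dist}(x_s,T_n)\,|dx_s|)$. The sum over $n$ can be taken inside the integral, so the chaining bound passes from points to paths.

## 4. The exact modulus for truncated signatures

For finite $d$ and $M$, the GP is a linear function of finitely many features, which gives the elementary bound $\mathbb E\,\omega(\delta)=O(d^{M/2}\delta)$. This bound is sharp only at very small scales, and (2) is sharp at large scales. In between there is one power law for each further level.

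**Theorem 2.** *Let $K$ be the ball of radius $L$ in $\mathbb R^d$. Let $\Sigma_m=\sigma_mI$ with $\sigma_1,\dots,\sigma_M>0$ and $\sigma_m=0$ for $m>M$. Put $\delta_J=d^{-J(J+2)/2}$. Then*
$$\mathbb E\,\omega(\delta)\asymp\begin{cases}\sqrt d,&\delta\ge1,\\[2pt] d^{\frac{J^2+J+1}{4J+2}}\;\delta^{\frac{2J}{2J+1}},&\delta_J\le\delta\le\delta_{J-1},\quad 1\le J\le M-1,\\[2pt] d^{M/2}\,\delta,&0<\delta\le\delta_{M-1}.\end{cases}$$
*The implied constants depend only on $M$, $L$ and $\sigma_1,\dots,\sigma_M$.*

**Optimality of the exponent $2/3$.** For $M\ge2$, the case $J=1$ gives $\mathbb E\,\omega(\delta)\asymp\sqrt d\,\delta^{2/3}$ on $d^{-3/2}\le\delta\le1$. Thus no larger exponent is possible in (2) or in part 2 of Theorem 1.

**An example.** Table 1 spells out the result for $M=4$, the truncation level used by Toth and Oberhauser.

*Table 1. Order of the modulus for $M=4$.*

| Range of $\delta$ | $[d^{-3/2},1]$ | $[d^{-4},d^{-3/2}]$ | $[d^{-15/2},d^{-4}]$ | $(0,d^{-15/2}]$ |
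|---|---|---|---|---|
| $\mathbb E\,\omega(\delta)$ | $d^{1/2}\delta^{2/3}$ | $d^{7/10}\delta^{4/5}$ | $d^{13/14}\delta^{6/7}$ | $d^2\delta$ |

## 5. Conclusion

On sequences and paths of bounded length, continuity of a signature GP can be checked on the static kernel alone. No regularity is lost with respect to time warping. In the canonical metric, the worst-case loss is the change of scale from $\delta$ to $\delta^{2/3}$.

We have not optimized the factor $m^5$ in $\Lambda$, and we do not characterize continuity in the boundary case $\limsup_m(\sigma_m/m!)^{1/m}=1/L$. We also leave open the levelwise normalized kernels used in some implementations, and the correct criterion for $p$-variation with $p>1$.

## References

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Cass, T., Lyons, T., and Xu, X. Weighted signature kernels. *Annals of Applied Probability*, 34, 2024.

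Chevet, S. Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. *Séminaire sur la géométrie des espaces de Banach*, École Polytechnique, 1978.

Cuchiero, C., Schmocker, P., and Teichmann, J. Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303, 2023.

Da Costa, N., Pförtner, M., Da Costa, L., and Hennig, P. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886, 2023.

Ferrucci, E., Perrée, O., and Lyons, T. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281, 2026.

Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

Király, F. J. and Oberhauser, H. Kernels for sequentially ordered data. *Journal of Machine Learning Research*, 20(31), 2019.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

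Lee, D. and Oberhauser, H. The signature kernel. arXiv:2305.04625, 2023.

Lemercier, M., Salvi, C., Cass, T., Bonilla, E. V., Damoulas, T., and Lyons, T. SigGPDE: Scaling sparse Gaussian processes on sequential data. In *ICML*, 2021.

Lyons, T., Caruana, M., and Lévy, T. *Differential Equations Driven by Rough Paths*. Springer, 2007.

Lyons, T. and Xu, W. A uniform estimate for rough paths. arXiv:1110.5278, 2011a.

Lyons, T. and Xu, W. Inversion of signature for paths of bounded variation. arXiv:1112.0452, 2011b.

Talagrand, M. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.

Talagrand, M. *The Generic Chaining*. Springer, 2005.

Tóth, C. Scalable machine learning algorithms using path signatures. arXiv:2506.17634, 2025.

Toth, C. and Oberhauser, H. Bayesian learning from sequential data using Gaussian processes with signature covariances. In *ICML*, 2020. arXiv:1906.08215.

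# Supplementary material

In Appendices A–C, the letter $C$ denotes universal constants.

## A. Gaussian widths and tensors

### A.1. Classical facts

For a subset $A$ of a Hilbert space with isonormal process $G$, put $w(A)=\mathbb E\sup_{a\in A}|G(a)|$. This width is unchanged by passing to the symmetric convex hull. We use four known results. The first three are in Ledoux & Talagrand (1991) and Boucheron et al. (2013), and the fourth is in Talagrand (2005).

**(G1) Comparison.** For a bounded operator $S$, we have $w(SA)\le\|S\|\,w(A)$.

**(G2) Concentration.** If $|a|\le r$ on $A$ and $w(A)<\infty$, then $X=\sup_A|G|$ satisfies $\mathbb E\,e^{t(X-\mathbb EX)}\le e^{t^2r^2/2}$. Consequently, for $N$ such sets,
$$w(A_1\cup\dots\cup A_N)\le\max_iw(A_i)+r\sqrt{2\log N}.$$
Both statements also hold for suprema without absolute values.

**(G3) Sudakov minoration.** If $A$ contains $N$ points at mutual distances at least $\epsilon$, then $\epsilon\sqrt{\log N}\le Cw(A)$.

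**(G4) Majorizing measure theorem.** If $A$ is a compact subset of a Euclidean space and $0\in A$, there are sets $\{0\}=T_0\subset T_1\subset\dots\subset A$ with $\#T_n\le2^{2^n}$ and
$$\sup_{a\in A}\sum_{n\ge0}2^{n/2}\operatorname{dist}(a,T_n)\le Cw(A).$$

The usual statement of (G4) has an arbitrary singleton $T_0$ and no nesting. To get the form above, replace $T_n$ by $\{0\}\cup T_0\cup\dots\cup T_{n-1}$ and use $|a|\le\sqrt{\pi/2}\,w(A)$.

### A.2. Tensor products of sets

Write $A\otimes B=\{a\otimes b:a\in A,\ b\in B\}$. The next inequality is due to Chevet (1978) and Gordon (1985). We recall the proof because we need the constant one.

**Lemma 1.** *If $A$ and $B$ lie in the unit balls of two Hilbert spaces, then $w(A\otimes B)\le w(A)+w(B)$.*

*Proof.* We may take both sets finite and symmetric. With independent isonormal processes $G,G',G''$ and an independent standard Gaussian $\gamma$, put
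$$X_{ab}=G(a\otimes b)+\gamma|a||b|,\qquad Y_{ab}=|b|G'(a)+|a|G''(b).$$
Then
$$\mathbb EX_{ab}X_{a'b'}-\mathbb EY_{ab}Y_{a'b'}=(|a||a'|-\langle a,a'\rangle)(|b||b'|-\langle b,b'\rangle)\ge0,$$
with equality on the diagonal. Jensen's inequality in $\gamma$ and Slepian's lemma give $w(A\otimes B)\le\mathbb E\max X\le\mathbb E\max Y\le w(A)+w(B)$. ∎

## B. Signature features

We use the following standard facts (Lyons et al., 2007). Concatenation of paths multiplies signatures, reversal inverts them, and a segment with increment $v$ has signature $e^v$. Translation and reparametrization do not change the signature. A path of length $\lambda$ has $|\Phi_m|\le\lambda^m/m!$. Signatures of piecewise linear interpolations converge at each level as the mesh vanishes. We often omit the symbol $\otimes$ in products.

### B.1. Uniformly close paths

The *gauge* of a bounded symmetric convex set $U$ is $\|v\|=\inf\{t>0:v\in tU\}$, which may be infinite. We call gauges on the tensor powers of a finite-dimensional space *compatible* if $\|u\otimes v\|\le\|u\|\|v\|$ whenever both factors on the right are finite. The bound $\|\Phi_m\|\le\lambda^m/m!$ then holds with length measured in the gauge.

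The next estimate is of the type proved by Lyons & Xu (2011a,b). What matters for us is that the distance between the paths appears under the integral.

**Lemma 2.** *Fix compatible gauges. Let $x,y$ be piecewise linear paths on $[0,T]$ that start at $0$ and have $\|\cdot\|$-length at most $\lambda$. With $u=y-x$,*
$$\|\Phi_m(y)-\Phi_m(x)\|\le\frac{\lambda^{m-1}}{(m-1)!}\|u_T\|+\frac{\lambda^{m-2}}{(m-2)!}\int_0^T\|u_s\|\,(\|\dot x_s\|+\|\dot y_s\|)\,ds.$$
*The second term is absent for $m=1$.*

*Proof.* For $\theta\in[0,1]$, the path $z=x+\theta u$ has length at most $\lambda$. Let $S_{s,t}$ be its signature over $[s,t]$. Variation of constants and integration by parts give
$$\partial_\theta S_{0,T}=\int_0^TS_{0,s}\,\dot u_s\,S_{s,T}\,ds=S_{0,T}\,u_T+\int_0^TS_{0,s}\,(u_s\dot z_s-\dot z_su_s)\,S_{s,T}\,ds.$$
By factorial decay and the binomial theorem, level $m$ of the last integrand has gauge at most $2\|u_s\|\|\dot z_s\|\lambda^{m-2}/(m-2)!$. Now integrate over $\theta$, using $\|\dot z_s\|\le(1-\theta)\|\dot x_s\|+\theta\|\dot y_s\|$. ∎

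### B.2. Reduction to sequences

Let $R$ be an alignment of $x,y\in\mathcal X^L$. Choose finite sets $R_n\subset R$ whose projections contain the endpoints and have vanishing mesh. For a sequence, we let the projection contain all indices. The sampled sequences belong to $\mathcal X^L$ and are aligned by $R_n$. They converge to $x$ and $y$ in $d_k$, by levelwise convergence, factorial decay and $\Lambda<\infty$.

Applying this to finitely many pairs at a time shows that $\Omega_f(\delta)$ and $\mathbb E\,\omega(\delta)$ can be computed over sequences only.

For two sequences, we can repeat entries so that both have the same index set and $\max_j|x_j-y_j|=\rho(x,y)$. Lemma 2 with the Hilbert norms, followed by the above approximation, gives
$$d_k(x,y)\le2\Lambda\,\rho(x,y)\qquad\text{for all }x,y\in\mathcal X^L.\tag{3}$$

## C. Regularity of the signature GP

### C.1. Chaining along a path

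**Proposition 1.** *Let $A$ be a compact convex subset of a Euclidean space with $0\in A$. Let $\mathcal P$ be the set of piecewise linear paths in $A$ that start at $0$ and have length at most $\lambda$. Then for all $m\ge1$,*
$$w(\{\Phi_m(x):x\in\mathcal P\})\le Cm^{5/2}\frac{(9\lambda)^{m-1}}{m!}\,w(A).$$

*Proof.* Assume $A\ne\{0\}$ and take $T_n$ from (G4). Let $\pi_n(a)$ be a point of $T_n$ nearest to $a$, and put
$$r_n(a)=\operatorname{dist}(a,T_n)+2^{-n}w(A).$$
These functions are 1-Lipschitz, decrease with $n$, and satisfy
$$\sup_{a\in A}\sum_n2^{n/2}r_n(a)\le Cw(A).\tag{4}$$

*Gauges.* Let $E_n=\{(a-b)/|a-b|:a,b\in T_n,\ a\neq b\}$. On level $j$, let $\|\cdot\|_n$ be the gauge of $\operatorname{conv}(\{0\}\cup E_n^{\otimes j})$. For each $n$ these gauges are compatible. They decrease with $n$, and $\|a-b\|_n\le|a-b|$ for $a,b\in T_n$. Define
$$\xi=\sup_{n\ge0}\,2^{-n/2}\max\{|G(v)|:v\in\{0\}\cup E_{n+1}^{\otimes m}\}.$$
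The set $E_{n+1}^{\otimes m}$ consists of at most $2^{m2^{n+2}}$ unit vectors. For $t\ge4$, a union bound gives
$$\mathbb P(\xi>t\sqrt m)\le2\sum_n2^{m2^{n+2}}e^{-t^2m2^n/2}\le Ce^{-t^2/4}.$$
Hence $\mathbb E\xi\le C\sqrt m$. On level $m$ we have $|G(v)|\le2^{n/2}\xi\,\|v\|_{n+1}$.

*Polygons.* Parametrize $x\in\mathcal P$ on $[0,\lambda]$ with speed at most one. We use a Whitney-type decomposition of time. Call a dyadic subinterval $I$ of $[0,\lambda]$ *$n$-good* if $|I|\le\min_{s\in I}r_n(x_s)$. All sufficiently small intervals are good, so the maximal $n$-good intervals form a finite partition $\Pi_n$. Since $r_{n+1}\le r_n$, the partition $\Pi_{n+1}$ refines $\Pi_n$.

We claim that
$$\operatorname{dist}(x_s,T_n)\le4|I|\qquad\text{for }s\in I\in\Pi_n.\tag{5}$$
If $I=[0,\lambda]$, this follows from $0\in T_n$. Otherwise the parent of $I$ contains a time $t$ with $r_n(x_t)<2|I|$, and $|x_s-x_t|\le2|I|$.

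Let $x^n$ equal $\pi_n(x_s)$ at the endpoints $s$ of the intervals of $\Pi_n$, and let it be linear in between. By (5), its speed is at most $9$, both in $|\cdot|$ and in $\|\cdot\|_n$. Moreover $x^0\equiv0$ and $|x^n_s-x_s|\le5r_n(x_s)$, which tends to zero uniformly by (4). Lemma 2 with the Hilbert norms gives $\Phi_m(x^n)\to\Phi_m(x)$.

*Telescoping.* Let $u=x^{n+1}-x^n$. At an endpoint $s$ of $I\in\Pi_n$, the vector $u_s$ is a difference of two points of $T_{n+1}$. Thus $\|u_s\|_{n+1}\le|u_s|\le8|I|$ by (5). Since $u$ has speed at most $18$ in $\|\cdot\|_{n+1}$,
$$\|u_s\|_{n+1}\le17|I|\le17\,r_n(x_s)\qquad\text{for all }s\in I.$$
Lemma 2 now yields
$$\|\Phi_m(x^{n+1})-\Phi_m(x^n)\|_{n+1}\le Cm^2\frac{(9\lambda)^{m-1}}{m!}\Big(r_n(x_\lambda)+\frac1\lambda\int_0^\lambda r_n(x_s)\,ds\Big).$$
Multiply by $2^{n/2}\xi$, sum over $n$, and apply (4) at each point $x_s$. We obtain
$$|G(\Phi_m(x))|\le C\xi\,m^2\frac{(9\lambda)^{m-1}}{m!}\,w(A).$$
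The variable $\xi$ does not depend on $x$, so taking expectations finishes the proof. ∎

### C.2. Localization

**Proposition 2.** *For $m\ge1$ and $\delta>0$, with the supremum taken over sequences in $\mathcal X^L$,*
$$\mathbb E\sup_{x,y}\frac{|G_m(\Phi_m(x)-\Phi_m(y))|}{1\vee(\rho(x,y)/\delta)}\le Cm^5\frac{L^{m-1}}{m!}\,\Omega_g(\delta).$$

*Proof.* It suffices to treat finitely many sequences. We may therefore replace $K$ by a finite subset, which only decreases $\Omega_g$, and $V$ by its span. Both sides are constant for $\delta\ge\operatorname{diam}K$, so we assume $\delta\le\operatorname{diam}K\le2L$. Put
$$\eta=\frac{\delta}{4m^2},\qquad t=\frac mL,\qquad\text{so that}\quad\eta t\le\tfrac12,\quad\eta Lt^2=\frac\delta{4L}\le\tfrac12.$$

*Step 1: compatible gauges of small width.* Let
$$B=\operatorname{conv}\Big\{\frac{a-b}{\eta\vee|a-b|}:a,b\in K\Big\},\qquad W=w(B)=\frac{\Omega_g(\eta)}\eta.$$
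By (1) and monotonicity, $\sqrt{2/\pi}\le W\le4m^2\Omega_g(\delta)/\delta$.

Call a sequence $z$ in $K$, with any starting point, *short* if its length is at most $\eta$. The interpolation of $z-z_0$ then stays in $\eta B$. Define
$$A_1=B,\qquad A_j=\{\pm\eta^{-j}\Phi_j(z):z\text{ short}\}\quad(j\ge2).$$
These sets lie in the Hilbert unit balls. Proposition 1 with $A=\eta B$ and $\lambda=\eta$ gives $w(A_j)\le CW$ for all $j$, because $j^{5/2}9^{j-1}/j!$ is bounded.

Let $U_n$ be the convex hull of the union of all sets $A_{j_1}\otimes\dots\otimes A_{j_l}$ with $j_1+\dots+j_l=n$. Since $U_i\otimes U_j\subset U_{i+j}$, the gauges $\|\cdot\|$ of these sets are compatible. There are $2^{m-1}$ compositions of $m$, so Lemma 1 and (G2) give
$$w(U_m)\le CmW+\sqrt{2m\log2}\le Cm^3\,\Omega_g(\delta)/\delta.\tag{6}$$
By construction, $\|a-b\|\le\eta\vee|a-b|$ for $a,b\in K$, and $\|\Phi_j(z)\|\le\eta^j$ for short $z$. The quantity $\mathcal N(v)=|v_0|+\sum_{n\ge1}t^n\|v_n\|$ is submultiplicative on tensor series.

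*Step 2: removing small steps.* Cut a sequence $x\in\mathcal X^L$ into consecutive blocks. A block ends with the first step at which its length is at least $\eta$, or when $x$ ends. Let $c_i$ be the increment of block $i$, and let $\lambda_i$ be the maximum of $\eta$ and its length. Then
$$\|c_i\|\le\lambda_i,\qquad\sum_i\lambda_i\le L+\eta.$$

Block $i$ is a short sequence $z$ followed by one step. Let $p$ be the increment of $z$, so $\|p\|\le\eta$. The signature of the block is $\Phi(z)e^{c_i-p}$. Since $\Phi(z)$ and $e^p$ agree on levels $0$ and $1$,
$$\mathcal N(\Phi(z)-e^p)\le2\sum_{j\ge2}(\eta t)^j\le4\eta^2t^2.$$
Lemma 2 for the sequences $(0,p,c_i)$ and $(0,0,c_i)$ gives
$$\mathcal N(e^pe^{c_i-p}-e^{c_i})\le4\eta\lambda_it^2e^{(\lambda_i+2\eta)t}.$$
Together with $\mathcal N(e^{c_i-p})\le e^{(\lambda_i+\eta)t}$, these bounds imply
$$\mathcal N(\Phi(z)e^{c_i-p}-e^{c_i})\le C\eta\lambda_it^2e^{\lambda_it}.$$

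Define $\hat x_j=x_{j'}$, where $j'\le j$ is the latest index that is $0$ or ends a block. Then $\|\hat x_j-x_j\|\le\eta$, the $\|\cdot\|$-length of $\hat x$ is at most $L+\eta$, and $\Phi(\hat x)=\prod_ie^{c_i}$. Expanding the product of the block signatures gives
$$\mathcal N(\Phi(x)-\Phi(\hat x))\le e^{(L+\eta)t}\Big(\prod_i(1+C\eta\lambda_it^2)-1\Big)\le Ce^m\frac\delta L.$$
We keep level $m$, divide by $t^m$, and use $m!\le e\sqrt m\,(m/e)^m$. This gives
$$\|\Phi_m(x)-\Phi_m(\hat x)\|\le C\sqrt m\,\frac{L^{m-1}}{m!}\,\delta.\tag{7}$$

*Step 3: comparing two sequences.* Let $r=\delta\vee\rho(x,y)$. Repeat entries so that $|x_j-y_j|\le r$ for all $j$, and then form $\hat x$ and $\hat y$. We have $\|\hat x_j-\hat y_j\|\le r+2\eta\le2r$, and by convexity the same bound holds for the interpolations. Lemma 2, the bound $(L+\eta)^{m-1}\le CL^{m-1}$ and (7) give
$$\|\Phi_m(x)-\Phi_m(y)\|\le Cm^2\frac{L^{m-1}}{m!}\,r.$$
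The expected supremum in the proposition is therefore at most $Cm^2L^{m-1}\delta\,w(U_m)/m!$. Now apply (6). ∎

### C.3. Covering sequences

The next proposition plays the role of the lattice path covering in Toth & Oberhauser (2020).

**Proposition 3.** *Suppose that $\Omega_g$ is finite, and let $\eta>0$. The sequences in $\mathcal X^L$ can be split into at most $\exp(CL\eta^{-3}\Omega_g(\eta)^2)$ classes such that $\rho\le4\eta$ within each class.*

*Proof.* One class suffices if $\eta>\operatorname{diam}K$. Otherwise $q:=(\Omega_g(\eta)/\eta)^2\ge2/\pi$ by (1). For $a\in K$ and $r\ge\eta$,
$$w(\{b-a:b\in K,\ |b-a|\le r\})\le\Omega_g(r)\le r\sqrt q.$$
By (G3), each ball of radius $r$ in $K$ is covered by at most $e^{Cq}$ balls of radius $r/2$ with centers in $K$.

Let $S\subset K$ be a maximal set that contains $0$ and has mutual distances greater than $\eta$. A ball of radius $\eta/2$ contains at most one point of $S$. Halving $n$ times from the radius $2^{n-1}\eta\ge n\eta$ shows that a ball of radius $n\eta$ in $K$ contains at most $e^{Cqn}$ points of $S$.

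Given a sequence $x$, place a marker at $0$ and read the entries in order. Whenever the current entry is more than $2\eta$ from the marker, move the marker to a point of $S$ nearest to that entry. We classify $x$ by the list of marker positions. Two sequences in one class split into equally many consecutive groups of entries, and corresponding groups lie within $2\eta$ of the same point. Aligning group by group gives $\rho\le4\eta$.

It remains to count the lists. Suppose the marker is placed at index $i$ and next moved at index $j$. Then $|x_j-x_i|>\eta$, and the marker jumps by at most $|x_j-x_i|+2\eta$. The jump is thus at most $n\eta$ for a positive integer $n\le4|x_j-x_i|/\eta$. These integers sum to at most $4L/\eta$. There are at most $2^{4L/\eta}$ such tuples of integers, and each allows at most $e^{4CqL/\eta}$ lists. ∎

### C.4. Proof of Theorem 1

*Part 1.* By (G1), inserting $\Sigma_m$ in Proposition 2 multiplies the bound by at most $\sigma_m$. Summing over $m$ and using Appendix B.2 gives the upper bound.

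For the lower bound, put $h_a=f_{(0,a)}$ and define $\Omega_h$ in the same way as $\Omega_g$. The process $h$ is $\sigma_1G_1$ plus an independent centered process, and $\rho((0,a),(0,b))\le|a-b|$. Jensen's inequality gives
$$\sigma_1\Omega_g\le\Omega_h\le\Omega_f.\tag{8}$$

*Part 2.* We may assume that $\Omega_g$ is finite and work with sequences. Take the $N$ classes of Proposition 3. Fix two classes, with representatives $x^\circ$ and $y^\circ$. For $x$ and $y$ in these classes, write
$$f_x-f_y=(f_x-f_{x^\circ})+(f_{x^\circ}-f_{y^\circ})+(f_{y^\circ}-f_y).$$
The middle term has mean zero. Hence the expected supremum of $f_x-f_y$ over these $x,y$ is at most $2\Omega_f(4\eta)\le8\Omega_f(\eta)$.

Now restrict to pairs with $d_k(x,y)<\delta$, for which $f_x-f_y$ has standard deviation below $\delta$. By symmetry, the absolute value in $\omega$ can be dropped. Applying (G2) to the $N^2$ pairs of classes gives
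$$\mathbb E\,\omega(\delta)\le8\Omega_f(\eta)+2\delta\sqrt{\log N}\le C\big(\Lambda+\delta L^{1/2}\eta^{-3/2}\big)\,\Omega_g(\eta).$$
Choose $\eta=L^{1/3}(\delta/\Lambda)^{2/3}$.

*Part 3.* A continuous centered GP on the compact set $K$ is uniformly continuous, and its supremum is integrable by Fernique's theorem. Dominated convergence therefore gives $\Omega_g(\delta)\to0$ as $\delta\to0$.

By part 1, $\mathbb E\sup_{x,y}|f_x-f_y|=\Omega_f(2L)$ is finite, so $(\mathcal X^L,d_k)$ is totally bounded by (G3). By part 2, $f$ is almost surely uniformly continuous on a countable dense subset. Its continuous extension is bounded, and it is a version of $f$ because $d_k$-convergence is convergence in $L^2$. By (3), it is also uniformly continuous for $\rho$.

By (G2) and the Borel–Cantelli lemma, almost surely
$$\omega(2^{-j})\le C\psi(2^{-j})+2^{1-j}\sqrt{\log j}\qquad\text{for all large }j.$$
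The last term is $o(\psi(2^{-j}))$ by (1). Monotonicity and $\psi(2\delta)\le2\psi(\delta)$ extend the bound to all small $\delta$.

*Part 4.* By (3), continuity for $d_k$ implies continuity for $\rho$. In either case $h_a=f_{(0,a)}$ is a continuous centered GP on $K$, so $\Omega_h(\delta)\to0$ as in part 3. By (8), $\Omega_g(\delta)\to0$. Thus $g$ is almost surely uniformly continuous on a countable dense subset of $K$, and it extends to a continuous version. ∎

## D. Proof of Theorem 2

### D.1. Normalization and scales

Rescaling the paths reduces to $L=1$, with weights $\sigma_mL^m$. By (G1), replacing these weights by $1$ changes $\mathbb E\,\omega$ and its argument only by constant factors. The function of $\delta$ in the theorem is continuous and piecewise a power with exponent in $[0,1]$, so it absorbs such factors.

We therefore take $L=1$ and $\sigma_1=\dots=\sigma_M=1$, and work in the tensor algebra truncated at level $M$. Then
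$$\mathbb E\,\omega(\delta)=w(\{\Phi(x)-\Phi(y):|\Phi(x)-\Phi(y)|<\delta\}).$$
From now on, constants depend only on $M$.

In D.2 and D.3 we assume $d\ge2$, $1\le J\le M-1$ and $\delta_J\le\delta\le\delta_{J-1}$. Define $n_*$ by $\delta=d^{J(J-1)/2}n_*^{-J-1/2}$, so that $d^{J-1}\le n_*\le d^J$. Round it up to $n=\nu d^{J-1}\le2n_*$ with $\nu\in\{1,\dots,d\}$. Put
$$h_j=d^{j-1}/n\ \ (j\le J),\qquad h_j=1\ \ (j>J),\qquad\epsilon_j=h_1\cdots h_j,\qquad\epsilon_0=1.$$
Then $\epsilon_J\asymp\delta\sqrt n$, and the claim to be proved is
$$\mathbb E\,\omega(\delta)\asymp\delta\sqrt{nd}\asymp\epsilon_J\sqrt d.\tag{9}$$
The ratios $h_{j+1}/h_j$ are positive integers. In particular $h_j$ is nondecreasing, so
$$\epsilon_{j-1}\epsilon_{i-j}\le\epsilon_{i-1}\qquad(1\le j\le i).\tag{10}$$

### D.2. Upper bound

We encode a path with $O(nd)$ bits. Ferrucci et al. (2026) study encodings by signatures of one fixed degree on a partition. Here each level $j\le J$ has its own mesh $h_j$, and rounding errors are carried forward as in sigma-delta quantization.

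Let $\|\cdot\|$ be the projective norm on each level, summed over the levels. On level $j$, its unit ball is the convex hull of the products of $j$ unit vectors. The norm is submultiplicative, and by Lemma 1 its unit ball $U$ satisfies $w(U)\le C\sqrt d$.

*The encoding.* We choose constants $R_1,\dots,R_M\ge1$ below. For $j\le J$, let $Q_j$ be an $\epsilon_j$-net contained in the $\|\cdot\|$-ball of radius $R_j\epsilon_j$ in $(\mathbb R^d)^{\otimes j}$. By the volume bound we can take $\#Q_j\le(3R_j)^{d^j}$.

Parametrize $x$ on $[0,1]$ with speed at most one, and start with $Z=1$. At each time $s=h_1,2h_1,\dots,1$, perform two operations.

- **(a)** Replace $Z$ by $Z\,\Phi(x|_{[s-h_1,s]})$.
- **(b)** For $j=1,\dots,J$ in this order, if $s$ is a multiple of $h_j$, choose $q\in Q_j$ nearest to the level-$j$ component $Z_j$, and replace $Z$ by $(1-q)Z$. We call this a *$j$-correction*.

We claim that the $R_i$ can be chosen so that $\|Z_i\|\le R_i\epsilon_i$ at all stages. A $j$-correction leaves the levels below $j$ unchanged, so we can argue by induction on $i$. Suppose that $R_1,\dots,R_{i-1}$ have been fixed. By (10), operation (a) changes $Z_i$ by at most
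$$\sum_{j=1}^i\|Z_{i-j}\|\,h_1^j\le Ch_1\epsilon_{i-1}.$$
Likewise, a $j$-correction with $j<i$ changes $Z_i$ by at most
$$\|q\|\,\|Z_{i-j}\|\le C\epsilon_j\epsilon_{i-j}\le Ch_j\epsilon_{i-1}.$$

A time interval $(lh_i,(l+1)h_i]$ contains $h_i/h_1$ operations (a), and at most $h_i/h_j$ corrections of each level $j<i$. Together they change $Z_i$ by at most $C_ih_i\epsilon_{i-1}=C_i\epsilon_i$, where $C_i$ depends only on $M$ and $R_1,\dots,R_{i-1}$. Set $R_i=C_i+1$. If $i\le J$, the $i$-correction at the end of each interval restores $\|Z_i\|\le\epsilon_i$. If $i>J$, there is only one interval. This proves the claim.

*The width.* At the end we have $\Phi(x)=YZ$, where $Y$ is determined by the chosen net points. The logarithm of the number of possible $Y$ is at most
$$\sum_{j\le J}h_j^{-1}d^j\log(3R_j)\le Cnd.$$
Since $Z_0=1$ and $\|Z\|\le C$, we have $\|Y\|=\|\Phi(x)Z^{-1}\|\le C$. Splitting $Z$ into the levels up to $J$ and those above $J$ gives
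$$\Phi(x)\in F_Y+C\epsilon_JU,\qquad F_Y:=Y\cdot\bigoplus_{j\le J}(\mathbb R^d)^{\otimes j}.$$
Here $F_Y$ is a linear space of dimension at most $Cd^J\le Cnd$.

Fix two codes $Y,Y'$, and let $P$ be the orthogonal projection onto $F_Y+F_{Y'}$. Consider the differences $v=\Phi(x)-\Phi(y)$ that have these codes and satisfy $|v|<\delta$. For them, $|Pv|<\delta$ and $(I-P)v\in C\epsilon_J(I-P)U$. By (G1), their width is at most $C\delta\sqrt{nd}+C\epsilon_J\sqrt d$. By (G2), the union over all $Y,Y'$ adds at most $C\delta\sqrt{nd}$. This is the upper bound in (9).

### D.3. Lower bound

We use nested commutators of paths, as in the classical proof of the Chow–Rashevskii theorem. Let $D=\lfloor d/2\rfloor$ and $H=\operatorname{span}(e_{D+1},\dots,e_d)$. Put $D_j=D$ for $j<J$ and $D_J=\min(\nu,D)$. Then $D_1\cdots D_J$ is at most $n$ and is of order $n$. For a constant $0<c\le4^{-M}$ to be chosen, set
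$$\lambda_1=c/n,\qquad\lambda_{j+1}=4D_j\lambda_j.$$
Thus $\lambda_j\asymp ch_j$ for $j\le J$, and $\lambda_{J+1}\le1$.

A path of *rank 1* is a segment with increment $v\in H$, $|v|\le\lambda_1$. A path of *rank $j+1$* is built from arbitrary paths $z_1,\dots,z_{D_j}$ of rank $j$. For $i=1,\dots,D_j$ in turn, it runs through the segment $a_i=\lambda_je_i$, the path $z_i$, the segment $-a_i$, and the reversal of $z_i$. A path of rank $j$ has length at most $\lambda_j$.

*These paths are close to the constant path.* Let $b_j$ be the supremum of $|\Phi(z)-1|$ over paths of rank $j$. Then $b_j\le C\lambda_j$. In the truncated algebra we have $|uv|\le C|u||v|$. With $Z_i=\Phi(z_i)$, a path of rank $j+1$ has signature $\prod_i\Gamma_i$, where $\Gamma_i=e^{a_i}Z_ie^{-a_i}Z_i^{-1}$. Writing $[u,v]=uv-vu$, we have
$$\Gamma_i-1=[e^{a_i}-1,Z_i-1]\,e^{-a_i}Z_i^{-1}=[a_i,Z_i-1]+O(\lambda_j^2b_j).\tag{11}$$

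The tensors $a_i\otimes(Z_i-1)$ are mutually orthogonal, and so are the tensors $(Z_i-1)\otimes a_i$. The sum of the brackets on the right of (11) therefore has norm at most $2\sqrt{D_j}\,\lambda_jb_j$. Since $D_j\lambda_j\le1$, the error terms sum to $O(\lambda_jb_j)$. The products of two or more factors $\Gamma_i-1$ contribute $O((D_j\lambda_jb_j)^2)=O(\lambda_jb_j)$.

Hence $b_{j+1}\le C\sqrt{D_j}\,\lambda_jb_j$, with $C$ independent of $c$. Iterating gives
$$b_{J+1}\le Cc^{J+1}\epsilon_J/\sqrt n.$$
Since $\epsilon_J\asymp\delta\sqrt n$, we can fix $c$, depending only on $M$, so that $b_{J+1}<\delta$.

*Their signatures have large width.* By the first identity in (11) and induction, a path $z$ of rank $j+1$ has vanishing levels $1,\dots,j$, and
$$\Phi_{j+1}(z)=\sum_i[a_i,\Phi_j(z_i)].$$
Project level $J+1$ orthogonally onto $(\mathbb R^d)^{\otimes J}\otimes H$. This removes every term whose last factor is one of the $a_i$. For a path of rank $J+1$, what remains is
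$$\lambda_1\cdots\lambda_J\sum_{i_1\le D_1,\dots,i_J\le D_J}e_{i_J}\otimes\dots\otimes e_{i_1}\otimes v_{i_1\dots i_J}.$$
The vectors $v_{i_1\dots i_J}$ can be chosen freely in the ball of radius $\lambda_1$ in $H$. Let $\gamma_H$ be a standard Gaussian vector in $H$. Comparing these paths with the constant path and using (G1), we get
$$\mathbb E\,\omega(\delta)\ge(\lambda_1\cdots\lambda_J)(D_1\cdots D_J)\,\lambda_1\,\mathbb E|\gamma_H|\asymp\epsilon_J\sqrt d.$$
This completes the proof of (9).

### D.4. The outer ranges

Now let $d\ge1$. For $d=1$ all $\delta_J$ equal $1$, so the two outer ranges cover every $\delta$.

Suppose $\delta\ge1$. All signatures lie in $CU$, which gives $\mathbb E\,\omega(\delta)\le C\sqrt d$. Segments of length at most $1/2$ satisfy $|\Phi-1|<1$, and their first levels have width of order $\sqrt d$. This gives the matching lower bound.

Suppose $\delta\le\delta_{M-1}$. The feature space has dimension at most $Cd^M$, so $\mathbb E\,\omega(\delta)\le Cd^{M/2}\delta$. If $M=1$ or $d=1$, segments of length at most $\delta/2$ give the matching lower bound.

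Otherwise, take the paths of rank $M$ from D.3, with $J=M-1$ at scale $\delta_{M-1}$, where $n=d^{M-1}$. For these paths, $\Phi-1$ lies entirely in level $M$ and has norm below $\delta_{M-1}$. The set of these tensors has width at least a constant times $d^{M/2}\delta_{M-1}$. Dilating the paths by $(\delta/\delta_{M-1})^{1/M}\le1$ multiplies both the norms and the width by $\delta/\delta_{M-1}$. Hence $\mathbb E\,\omega(\delta)$ is at least a constant times $d^{M/2}\delta$. ∎
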